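# The Price of a Variable Order in Probabilistic Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

To compress a sample with a probabilistic circuit (PC) $p$, an arithmetic coder needs the marginal probabilities of all $D$ prefixes of the sample. These are cheap when the circuit is structured-decomposable and may choose the variable order. We determine their cost when the order is imposed, and when the circuit has no single structure to follow. Every PC defines a distance between its variables, and an order costs at most $O(|p|)$ plus the length of its tour. We prove unconditional lower bounds for three kinds of programs. For Hidden Chow-Liu Trees with $M$ states, we find the sum-product complexity of every order on every tree, up to logarithmic factors. With subtraction, the worst order costs as much as $D$ products of $M\times M$ matrices. For mixtures of $k$ structured circuits, the best order has worst-case cost $\tilde\Theta(|p|D^{1-1/k})$, so the naive algorithm is essentially optimal for general PCs. Finally, decoding with a fixed data flow can be almost $D$ times slower than encoding.

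## 1 Introduction

PCs are attractive entropy models because their marginals are exact. Liu, Mandt and Van den Broeck (2022) showed that they are also fast. For a balanced structured-decomposable PC, all prefix marginals can be computed in time $O(|p|\log D)$, whereas separate evaluations take $O(D|p|)$.

Their theorem uses one particular order, read off from the circuit. Applications often dictate another. A sensor delivers pixels row by row, a progressive format sends coarse information first, and a PC that is combined with an autoregressive network must follow that network's order. Moreover, a mixture of differently structured circuits suggests no order at all. This paper asks what an order costs, and makes four contributions.

*A cost for every order.* We bound the cost by the length of a travelling-salesman tour (Thm. 1). On every tree there is a circuit for which this bound is nearly optimal in all orders at once (Thm. 4).

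*Tight bounds for Hidden Chow-Liu Trees.* For the main model of Liu et al., the cost is a truncated tour length (Thm. 2). Its worst case is matrix multiplication (Thm. 3).

*Exact exponents without a common structure.* A mixture of two hidden Markov models, one along the rows of an image and one along its columns, can cost about $|p|\sqrt D$ in every order. With $k$ structures the exponent is $1-1/k$ (Thm. 5).

*A gap between encoding and decoding.* Seeing the whole sample in advance can save a factor of almost $D$ (Thm. 6).

The algorithms adapt known message-passing ideas, credited below. The main new results are the lower bounds that match them.

**Notation.** The variables $X_1,\dots,X_D$ have alphabets of constant size. For an order $\pi$, let $S_t=\{\pi_1,\dots,\pi_t\}$. *Step* $t$ is the move from $\pi_{t-1}$ to $\pi_t$. Logarithms are binary, and $\omega$ is the exponent of matrix multiplication over $\mathbb R$.

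## 2 Order Matters in Lossless Compression

Exact arithmetic coding of $\mathbf x$ in the order $\pi$ computes the numbers

$$F_t=p(x_{\pi_1},\dots,x_{\pi_t}),\qquad t=1,\dots,D,$$

since they are the lengths of its successive intervals. The encoder may look at all of $\mathbf x$ first. The decoder must work *online*: it needs the distribution of $X_{\pi_t}$ before it learns $x_{\pi_t}$. *How many operations do these numbers require, as a function of the circuit and the order?*

We prove lower bounds for three kinds of straight-line programs.

- An **arithmetic program** uses $+,-,\times$ and real constants. It computes each $F_t$ as a polynomial in the weights and the input-unit values, without assuming that weights sum to one. It may be chosen after seeing $\pi$ and $\mathbf x$, so lower bounds apply even to encoders.
- A **sum-product program** is an arithmetic program with no subtraction and no negative constants. Message passing is of this kind, with any caching or rebalancing.
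- A **static decoder** receives the parameters and runs in $D$ rounds. It learns $x_{\pi_t}$ at the start of round $t$ and holds $F_t$ at the end. Each instruction applies an arbitrary continuously differentiable function to at most two earlier values. The function may depend on the symbols seen so far, but the locations of operands and outputs may not. Correctness is required only for positive, normalized parameters.

The last model permits division, logarithms and fast matrix multiplication. It describes a decoder that runs one computation graph on a whole batch of samples.

**Theorem (informal).** *The costs in Table 1 are attained online. They are optimal in the stated models up to logarithmic factors, and up to $M^{\varepsilon}$ in the second row.*

**Table 1.** HCLT stands for Hidden Chow-Liu Tree. The tour lengths $\ell$ and $\ell_M$ are defined in Sec. 4.

| Circuit | Order | Cost | Lower bound holds for |
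|---|---|---|---|
| HCLT, any tree | any | $M^2\ell_M$ | sum-product programs |
| HCLT, worst tree | worst | $DM^\omega$ | arithmetic programs |
| Sparse HCLT, any tree | any | $M\ell$ | static decoders |
| Worst mixture of $k$ structured PCs | best | $\lvert p\rvert D^{1-1/k}$ | sum-product programs, static decoders |
| Worst decomposable PC | best | $\lvert p\rvert D$ | sum-product programs, static decoders |

## 3 (De)compression in an Arbitrary Order

### 3.1 Background: Probabilistic Circuits

A PC is a rooted directed acyclic graph of univariate input units, weighted sums and products. Its size $|p|$ counts edges. The scope $\phi(n)$ of a unit is the set of variables below it.

All our PCs are *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes). We take products to be binary, at a constant-factor cost in size. A *vtree* is a binary tree whose leaves are the variables. A PC is *structured* if every scope is the leaf set of a node of one vtree.

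### 3.2 Efficient (De)compression Along a Tour

The value of a unit depends only on evidence inside its scope. Its coefficient in the root value depends only on evidence outside. So a unit needs attention only when the order enters or leaves its scope.

**Definition 1.** Let $\deg(n)$ count the edges incident to $n$. The distance $d_p(i,j)$ is the sum of $\deg(n)$ over the units whose scope contains exactly one of $X_i,X_j$.

Let $u(n)$ be the value of $n$ under the current evidence. Define coefficients by $o(\text{root})=1$ and

$$o(c)=\sum_{\text{sum parents }n}\theta_{n,c}\,o(n)+\sum_{\text{product parents }n}u(\text{other child of }n)\,o(n).\tag{1}$$

Let $U_t$ be the set of units whose scope contains $X_{\pi_t}$, with $U_0=\emptyset$.

> **Algorithm 1.** Compute all $u(n)$ with no evidence. Then, for $t=1,\dots,D$:
> 1. Recompute $u$ on $U_{t-1}\setminus U_t$, children first.
> 2. Recompute $o$ on $U_t\setminus U_{t-1}$, parents first.
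> 3. For each symbol $y$, output $\sum_n o(n)f_n(y)$, summing over the input units $n$ on $X_{\pi_t}$, with distributions $f_n$.
> 4. Read or decode $x_{\pi_t}$.

**Theorem 1.** *For every PC and order, Algorithm 1 computes all $p(x_{\pi_1},\dots,x_{\pi_{t-1}},X_{\pi_t}=y)$ online, in time*

$$O\Big(|p|+\sum_{t=2}^D d_p(\pi_{t-1},\pi_t)\Big).$$

The proof is in Appx. A.1. In a depth-first order of a structured PC, each scope is entered once. The time is then $O(|p|)$, with no logarithm and no balance assumption.

**Related work.** Equation (1) is the backward pass of Darwiche (2003). On graphical models, Papachristoudis and Fisher (2015) update only the messages between consecutive observations. Algorithm 1 carries that idea to circuits with no underlying tree.

## 4 Hidden Chow-Liu Trees Out of Order

An HCLT has a rooted tree $T$ on $\{1,\dots,D\}$. Node $i$ carries a latent variable with $M$ states, which emits $X_i$. Let $\rho$ be the root weights, $A^v$ the transition matrix into $v$, and $f_{i,a}$ the probability that node $i$ emits $x_i$ from state $a$. Then

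$$F_t=\sum_{\mathbf z}\rho(z_{\rm root})\prod_{v\ne\rm root}A^v(z_{{\rm pa}(v)},z_v)\prod_{i\in S_t}f_{i,z_i}.\tag{2}$$

The circuit has size $\Theta(DM^2)$. We allow any tree $T$, and define the *tour length*

$$\ell=D+\sum_{t=2}^D{\rm dist}_T(\pi_{t-1},\pi_t).$$

### 4.1 Dense Transitions

If the tour passes many times through a part of the tree that receives no new evidence, it pays to multiply out that part's matrices. The following quantity accounts for this saving.

**Definition 2.** Each non-leaf node has one *heavy* child, chosen to have a largest subtree. Its other children are *light*. A node $v$ is *interior* if it has a parent and a child. It then divides $T$ into three sets:

- ${\rm Down}(v)$, the subtree of its heavy child;
- ${\rm Side}(v)$, the rest of its own subtree, including $v$;
- ${\rm Up}(v)$, everything else.

A step *crosses* $v$ if it goes between ${\rm Up}(v)$ and ${\rm Down}(v)$. The observations in ${\rm Side}(v)$ cut time into $|{\rm Side}(v)|+1$ *epochs* of $v$. The *truncated tour length* is

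$$\ell_K=D+\sum_{v}\ \sum_{\text{epochs of }v}\min(\text{number of crossings of }v\text{ in the epoch},\,K).$$

**Theorem 2.** *Fix any tree, any order and any $M\ge6$. An online sum-product program computes $F_1,\dots,F_D$ in $O(M^2\ell_M\log^2D)$ operations. Every sum-product program needs $\Omega(M^2\ell_M)$ operations, even to approximate them within a fixed factor on all positive inputs.*

*Proof idea.* The algorithm multiplies out a dyadic piece of a heavy path when that piece will be crossed $M$ times before it changes. For the lower bound, follow a term that changes state just above and just below a node. If the program merges it with other terms early, the work serves only one crossing. If it merges late, it handles about $M^3$ terms separately in that epoch. See Appx. A.2 and A.3.

For example, let $T$ be a path that lists a square image column by column. Coding this image row by row costs $\tilde\Theta(|p|\min(M,\sqrt D))$.

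In the worst case, subtraction helps exactly as much as it helps matrix multiplication.

**Theorem 3.** *For each $\varepsilon>0$, every tree and order admit an online arithmetic program with $O(DM^{\omega+\varepsilon}\log^2D)$ operations. If $T$ is a path, $M\ge4$ and $D\ge4M$, then the order $1,D,2,D-1,\dots$ requires $\Omega(DM^\omega)$ operations in every arithmetic program.*

The proof is in Appx. A.4. Thus HCLTs have arithmetic programs of size $|p|^{1+o(1)}$ for all orders if and only if $\omega=2$.

### 4.2 Sparse Transitions

With sparse matrices, no algebraic shortcut helps a static decoder. Take the states to be the residues modulo $M>2D$, and number the edges of $T$ by $j=1,\dots,D-1$. The *sparse HCLT* on $T$ has binary variables, and its edge $j$ permits only the transitions $a\to a$ and $a\to a+j$. Its size is $\Theta(DM)$.

**Theorem 4.** *For every tree and order, Algorithm 1 runs on the sparse HCLT in time $O(M\ell\log D)$. Every static decoder needs $\Omega(M\ell/(\log D\log M))$ instructions.*

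*Proof idea.* In any window of time, the decoder must read as many old values as the distribution of that window has degrees of freedom. Each tree edge with enough of the window's variables on both sides contributes $M$ of them. See Appx. A.5.

**Related work.** Delcher et al. (1996) obtain $O(M^3\log D)$ time per update by tree contraction. The upper bound of Thm. 3 is essentially theirs with fast matrix multiplication. Zhang et al. (2025) rebalance structured PCs directly. Our lower bounds build on the monomial-tracing method of Jerrum and Snir (1982), and on parameter counting as used for dynamic algebraic problems by Frandsen, Hansen and Miltersen (2001). We know of no earlier lower bound that is tight for each tree and order.

## 5 The Limits of Fast (De)compression

### 5.1 Circuits with Several Vtrees

Suppose now that the coder may choose the order, but the circuit is not structured.

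**Theorem 5.** *Let $k\ge2$.*

*(a) If every scope of $p$ belongs to one of $k$ vtrees, then Algorithm 1 takes time $O(|p|D^{1-1/k})$ in some order.*

*(b) Let $D=g^k$ with $g\ge3$. There is a mixture of $k$ hidden Markov models, of size polynomial in $D$, for which every order requires $\Omega(|p|D^{1-1/k}/k^2)$ sum-product operations. There is another for which every order requires $\Omega(|p|D^{1-1/k}/(k\log D)^2)$ instructions of a static decoder.*

*Proof idea.* The $k$ structures place the variables in a $k$-dimensional box, where shortest tours have the stated length. See Appx. A.6.

The constants are absolute. Taking $g=3$ gives the bound $D|p|/{\rm polylog}\,D$. For general PCs, then, no order improves substantially on $D$ separate evaluations in these models.

### 5.2 Encoding Versus Decoding

**Theorem 6.** *There are structured PCs of size $\Theta(D^{12})$, and orders, for which an arithmetic program needs only $|p|^{1+o(1)}$ operations, while every static decoder needs $\Omega(D|p|/\log D)$.*

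For imposed orders, there is also conditional evidence that applies to unrestricted algorithms. The Orthogonal Vectors conjecture (see Williams, 2005) says that finding an orthogonal pair between two sets of $N$ vectors in $\{0,1\}^d$ cannot be done in time $N^{2-\varepsilon}{\rm poly}(d)$.

**Proposition 7.** *Under this conjecture, no algorithm approximates $F_1,\dots,F_D$ within a factor 2 in time $O(D^{1-\varepsilon}|p|)$, given an order and a structured circuit with nonnegative floating-point weights.*

Both proofs are in Appx. A.7.

**Related work.** Thm. 5(a) uses the geometry behind short tours in a cube (Few, 1955) and spanning paths of low crossing number (Chazelle and Welzl, 1989). Thm. 6 transfers to PCs the known gap between online and batched matrix-vector products.

## 6 Conclusions

The speed of PC-based coding depends on how closely the order follows the circuit, and tour length measures this dependence. Our lower bounds concern the computation of prefix marginals. They do not constrain codes that avoid those marginals, for instance by transmitting a mixture index. We leave open the time needed to code in an imposed order when a few bits of expected redundancy are allowed.

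# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

By induction on (1), $o(c)$ depends only on evidence outside $\phi(c)$. Indeed, a parent's scope contains $\phi(c)$, and a sibling under a product has scope disjoint from $\phi(c)$.

Every sum in $U_t$ has all its children in $U_t$, and every product in $U_t$ has exactly one. Expanding the root along these edges writes its value as $\sum_n o(n)u(n)$ over the input units on $X_{\pi_t}$. So line 3 is correct if $o$ is current on $U_t$.

We claim that after line 2, $u$ is current outside $U_t$ and $o$ is current on $U_t$. Observing $x_{\pi_{t-1}}$ changes neither $u$ outside $U_{t-1}$ nor $o$ on $U_{t-1}$. The children of a unit treated in line 1 lie outside $U_t$, so they are current when used. A unit treated in line 2 has its parents in $U_t$ and its product siblings outside $U_t$, so these are current too. This proves the claim.

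Each recomputation costs $O(\deg n)$, which gives the time bound. The schedule can be found within the same bound, by merging bottom-up the lists of time intervals that each scope occupies. ∎

### A.2 The Upper Bound of Theorem 2

Suppose that one $M\times M$ matrix product costs $O(KM^2)$. We give an online program of size

$$O\big(M^2(D\log^2D+\ell_K\log D)\big).\tag{3}$$

Taking $K=M$ gives the upper bound of Thm. 2.

**Intervals.** We use the usual sum-product messages on the directed edges of $T$. A *chain* is a maximal sequence of interior nodes, each the heavy child of the previous one. A path in $T$ has $O(\log D)$ light edges. Hence the path of a step consists of $O(\log D)$ ranges of crossed nodes within chains, and $O(\log D)$ other nodes.

Let $\Delta_v$ be the diagonal matrix formed from the evidence at $v$ times the messages from its light children. It depends only on evidence in ${\rm Side}(v)$. For a dyadic interval $I=(v_i,\dots,v_j)$ of a chain, put

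$$P_I=\Delta_{v_i}A^{v_{i+1}}\Delta_{v_{i+1}}\cdots A^{v_j}\Delta_{v_j}.$$

Given $P_I$, a message passes through $I$ in either direction in $O(M^2)$ operations.

A step crosses $I$ if it crosses all nodes of $I$. The observations in $\bigcup_{v\in I}{\rm Side}(v)$ delimit the epochs of $I$, during which $P_I$ is constant. Call $I$ *busy* during an epoch with at least $K$ crossings, and call single nodes always busy. This depends only on $\pi$. The halves of a busy interval are busy. At the first crossing of each busy epoch, we compute $P_I$ from its halves.

**Moving the messages.** After step $t$, every message directed toward $\pi_t$ will be either stored or obtainable from stored values in $O(M^2\log D)$ operations. Messages on light edges are stored. Each node keeps the latest messages from its light children in a balanced product tree, so replacing or omitting one costs $O(M\log D)$. One initial pass establishes this for $t=1$.

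At step $t$, only the messages along the path from $\pi_{t-1}$ to $\pi_t$ are new. Each uncrossed node on this path costs $O(M^2\log D)$, including the final prediction at $\pi_t$.

We cut each crossed range into maximal busy dyadic intervals and pass the message through them. A message skipped inside such an interval can later be obtained from $O(\log D)$ stored matrices of its subintervals. The number of pieces is at most $O(\log D)$ plus the number of non-busy dyadic intervals in the range.

**Counting.** A busy epoch costs $O(KM^2)$ for its matrix, and a non-busy epoch costs $O(M^2)$ per crossing. Apart from $O(M^2D\log^2D)$, the total is therefore

$$O(M^2)\sum_I\ \sum_{\text{epochs of }I}\min(\text{crossings},K).$$

Each epoch of $I$ starts together with an epoch of some $v\in I$, which has at least as many crossings. Charge it to that epoch. A node lies in $O(\log D)$ dyadic intervals, so each of its epochs is charged $O(\log D)$ times. This proves (3). ∎

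### A.3 The Lower Bound of Theorem 2

Two polynomials with nonnegative coefficients that agree within a fixed factor on positive inputs have the same Newton polytope. The polytope of (2) has 0/1 vertices, and hence no other integer points. So an approximating program produces exactly the monomials of (2), which is all we use.

The program reads $(D-1)M^2$ matrix entries. It remains to account for the sum over epochs.

**Restriction.** Choose disjoint sets of states $\mathcal A,\mathcal B,\mathcal C$, each of size $m=\lfloor M/3\rfloor\ge2$. The letters $a,b,c$ range over these sets respectively. Set $\rho$ to the indicator of $\mathcal A$, and set all diagonal transition entries to 1. For each interior $v$, keep as variables

- the entries $\alpha^v_{ab}$ on the edge into $v$;
- the entries $\beta^v_{bc}$ on the edge from $v$ to its heavy child.

Set the remaining transition entries to 0.

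Let $G_t$ be the part of $F_t$ of bidegree $(1,1)$ in $(\alpha,\beta)$. Write $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Then $G_t$ has one monomial for each product $\alpha^u_{ab}\beta^{u'}_{bc}$ with $u\preceq u'$. Its *configuration* $\mathbf z$ equals $a$ on ${\rm Up}(u)$, $c$ on ${\rm Down}(u')$, and $b$ elsewhere. Its remaining factor is $\prod_{i\in S_t}f_{i,z_i}$.

Split each gate into its parts of bidegree at most $(1,1)$, and delete zero gates. This gives a sum-product program for all $G_t$ with bihomogeneous gates, larger by only a constant factor. We count its wires.

**Selected times.** In an epoch of $v$ with $\gamma$ crossings, select $\min(\lceil\gamma/2\rceil,m)$ crossing steps, no two consecutive. If $t<t'$ are selected for $v$, in any epochs, then $S_{t'}\setminus S_t$ contains both $\pi_{t'-1}$ and $\pi_{t'}$. Consequently:

> (∗) A time $t$ selected for $v$ is determined by $S_t\cap{\rm Up}(v)$, and also by $S_t\cap{\rm Down}(v)$. Its epoch is determined by $S_t\cap{\rm Side}(v)$.

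**Traces.** For each $v$, each selected $t$ and each $a,b,c$, trace the monomial of $G_t$ containing $\alpha^v_{ab}\beta^v_{bc}$ back through the program. At a sum choose an input containing it, and at a product factor it.

The trace follows a *trunk* of bidegree-$(1,1)$ gates down to a product gate. There it splits into an $\alpha$-branch ending at $\alpha^v_{ab}$ and a $\beta$-branch ending at $\beta^v_{bc}$. Nothing cancels, so each gate $h$ on the trace has a *cofactor*: a monomial $\nu$ such that every monomial of $\nu h$ occurs in $G_t$, the traced one among them.

We label wires in three cases, and show that no wire receives two different labels.

*Case 1.* On the $\alpha$-branch, cofactors contain $\beta^v_{bc}$. So every $\alpha$-variable in a gate of this branch has the form $\alpha^u_{a'b}$ with $u\preceq v$. Suppose that one has $a'\ne a$. Let $h$ be the lowest gate of the branch containing such a variable, and label the branch wire into $h$ with $(v,t,a,b)$.

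The source gate of this wire determines $a$ and $b$, and determines $v$ as the deepest node among its $\alpha$-variables. Some monomial of $\nu h$ has a configuration that avoids the state $a$, so $\nu$ contains no $f_{i,a}$. Hence any monomial of $h$ containing $\alpha^v_{ab}$ contains $f_{i,a}$ exactly for $i\in S_t\cap{\rm Up}(v)$. By (∗), the wire determines $t$.

*Case 2.* On the $\beta$-branch, every $\beta$-variable has the form $\beta^{u'}_{bc'}$ with $v\preceq u'$. If one has $c'\ne c$, label the corresponding wire with $(v,t,b,c)$. The same argument applies, using the highest node and ${\rm Down}(v)$.

*Case 3.* Suppose that neither case applies. Call a monomial *pure* if it contains $\alpha^u_{ab}\beta^{u'}_{bc}$ with $u\preceq v\preceq u'$. The bottom gate of the trunk has only pure monomials, and $G_t$ does not. Let $h$ be the lowest trunk gate with an impure monomial. Label the trunk wire into $h$ with $(v,\text{epoch of }t,a,b,c)$.

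The source gate has only pure monomials, one of which has $u=u'=v$. It therefore determines $v,a,b,c$.

Let $\mathbf z$ be the traced configuration, and let $\mathbf z'$ be that of an impure monomial of $h$, with nodes $u\preceq u'$. We claim that $\mathbf z$ and $\mathbf z'$ differ everywhere on one of ${\rm Up}(v)$, ${\rm Side}(v)$, ${\rm Down}(v)$. Otherwise they agree somewhere on each set, and so use the same three states. The subtree of $u$ then meets both ${\rm Side}(v)$ and ${\rm Down}(v)$, so $u\preceq v$. The subtree ${\rm Down}(u')$ meets ${\rm Down}(v)$ without containing ${\rm Side}(v)$, so $v\preceq u'$. This contradicts impurity.

The $f$-part of the ratio of these two monomials of $h$ is $\prod_{i\in S_t}f_{i,z_i}/f_{i,z'_i}$. By the claim, it reveals the intersection of $S_t$ with one of the three sets. By (∗), the wire determines the epoch.

The three cases label wires of different bidegrees. So there are at least as many wires as labels.

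**Counting labels.** Fix $v$, $b$ and an epoch with $s\le m$ selected times. If each of these times has at least $m/2$ labels from Cases 1 and 2, we obtain $sm/2$ labels. Otherwise, at some selected time, more than $m/2$ values of $a$ and more than $m/2$ values of $c$ have no such label. All their pairs fall under Case 3, which gives at least $m^2/4\ge sm/4$ labels.

Summing over $b$ gives $sm^2/4=\Omega(M^2\min(\gamma,M))$ labels for the epoch. Summing over nodes and epochs completes the proof. ∎

### A.4 Proof of Theorem 3

Each node lies in ${\rm Side}(v)$ for $O(\log D)$ nodes $v$. Thus there are $O(D\log D)$ epochs, and $\ell_K=O(KD\log D)$. The upper bound is (3) with $K=M^{\omega-2+\varepsilon}$.

For the lower bound we use three classical facts (see Bürgisser, Clausen and Shokrollahi, 1997).

1. All first partial derivatives of a polynomial can be computed at a constant multiple of its cost (Baur and Strassen).
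2. The rank of a bilinear map is at most twice the number of multiplications in a program for it (Strassen).
3. The rank of $q$ independent $n\times n$ matrix products is at least $qn^\omega$ (Schönhage's asymptotic sum inequality).

Set $\rho$ to the all-ones vector. Put identity matrices on the edges among the first $M$ nodes and among the last $M$ nodes. Let $P$ be the product of the matrices in between. For $t\le M$ we have $F_{2t}=r_tPs_t$. Here $r_t$ and $s_t$ are the entrywise products of the emission vectors of the first $t$ and the last $t$ nodes.

Choose an invertible $M\times M$ matrix $R$ such that neither $R$ nor $R^{-1}$ has a zero entry. Since the program computes polynomial identities, we may substitute real constants for the emissions so that $r_t$ is row $t$ of $R$ and $s_t$ is column $t$ of $R^{-1}$. Then $\sum_{t\le M}F_{2t}={\rm tr}\,P$.

Let $n=\lfloor M/2\rfloor$ and $q=\lfloor(D-2M)/3\rfloor$. On $q$ consecutive triples of middle edges place

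$$\begin{pmatrix}I&A_j\\0&0\end{pmatrix},\quad\begin{pmatrix}I&0\\0&B_j\end{pmatrix},\quad\begin{pmatrix}I&0\\C_j&0\end{pmatrix},$$

where $A_j,B_j,C_j$ are $n\times n$ matrices of variables. Pad with zeros if $M$ is odd, and put identities on unused edges. Then ${\rm tr}\,P={\rm tr}\prod_j(I+A_jB_jC_j)$.

The cubic part of this polynomial is $\sum_j{\rm tr}(A_jB_jC_j)$, and extracting it costs a constant factor. Its derivatives in the entries of the $C_j$ are the entries of all the products $A_jB_j$. The three facts give the bound $\Omega(qn^\omega)=\Omega(DM^\omega)$. ∎

### A.5 Proof of Theorem 4

Binarize the products at each tree node in a balanced way. Every scope then has total degree $O(M)$, and $O({\rm dist}_T(i,j)\log D)$ scopes separate $i$ from $j$. Thm. 1 gives the upper bound.

For the lower bound, a *window* is an interval $I$ of rounds. Fix the symbols before it. Let $\Phi_I$ map the parameters to the vector of probabilities $p(\text{fixed symbols},\mathbf y)$, indexed by $\mathbf y\in\{0,1\}^I$.

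**Lemma 8.** *If the Jacobian of $\Phi_I$ has rank $r$ at some normalized parameter value, possibly on the boundary, then a static decoder executes at least $(r-1)/2$ instructions during $I$.*

*Proof.* The map is polynomial, so its rank is at least $r$ at some interior point. Suppose that $N$ instructions are executed during $I$. They and the last output refer to at most $2N+1$ values from before the window. These values, and their locations, do not depend on $\mathbf y$. For each $\mathbf y$, the last output is a differentiable function of them. The chain rule gives $r\le2N+1$. ∎

**The rank of a window.** Put $w=\lceil2\log(DM)\rceil$. Let $E_I$ be the set of tree edges with at least $w$ of the window's variables on each side. We show that the rank reaches $M|E_I|$.

Make the root distribution and all emissions outside the window uniform. Within the window, let state $a$ emit the bits of a string $c_a\in\{0,1\}^I$ deterministically. On edge $j$, give $a\to a+j$ probability $\theta_{j,a}$.

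At $\theta=0$, the derivative of $\Phi_I$ in $\theta_{j,a}$ is a positive multiple of $\mathbf e_{y(j,a)}-\mathbf e_{c_a}$. Here $\mathbf e$ denotes a standard basis vector, and the string $y(j,a)$ agrees with $c_{a+j}$ below edge $j$ and with $c_a$ elsewhere.

Choose the $c_a$ independently and uniformly. Since $M>2D$, the set $\{a,a+j\}$ determines $(j,a)$. Compare $y(j,a)$, for $j\in E_I$, with any other $y(j',a')$ or with any $c_{a'}$. One of $c_a,c_{a+j}$ is not used by the second string, and it supplies at least $w$ bits of the first. So the two strings coincide with probability at most $2^{-w}$.

There are fewer than $(DM)^2$ comparisons, so some choice has no coincidence. For that choice, the $M|E_I|$ derivatives are linearly independent. By Lemma 8, the window contains at least $M|E_I|/3$ instructions.

**Choosing the windows.** An edge traversed $k_e$ times by the tour divides time into $k_e+1$ runs on alternating sides. Group these runs $2w$ at a time. Each complete group is a time interval with at least $w$ variables on each side of the edge. Since $\sum_ek_e=\ell-D$, the total number of groups is

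$$G\ge\frac{\ell-D}{2w}-D.$$

For some $i$, at least $G/\lceil\log D\rceil$ groups have length in $(2^{i-1},2^i]$. Partition time into windows of length $2^{i+1}$, with offset either $0$ or $2^i$. For one of the two offsets, at least half of these groups lie inside single windows. A window contains at most four of them for any one edge. Therefore

$$\sum_I|E_I|\ge\frac{G}{8\lceil\log D\rceil}.$$

If $\ell\ge8wD$, this gives $\Omega(M\ell/(w\log D))$ instructions. Otherwise, reading the $DM$ emission parameters already takes $\Omega(M\ell/w)$ instructions. Since $w=O(\log M)$, the theorem follows. ∎

### A.6 Proof of Theorem 5

**(a)** Assign each unit to a vtree that contains its scope. Weight the edge above a vtree node by the total degree of the units assigned to it. Then $d_p=\sum_jd_j$, where $d_j$ is the distance in a tree of total weight $W_j$, and $\sum_jW_j\le2|p|$.

A depth-first walk of tree $j$ gives each variable a coordinate in $[0,2W_j]$, and coordinate differences bound $d_j$ from above. Consider any $n\ge2$ variables. Cut each coordinate range into $\lceil n^{1/k}\rceil-1\ge n^{1/k}/2$ equal parts. There are fewer than $n$ cells, so two variables share a cell. Their distance is at most $8|p|n^{-1/k}$.

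Remove one of the two, order the rest recursively, and reinsert it next to its partner. By the triangle inequality, this adds at most $16|p|n^{-1/k}$ to the tour. Summing over $n\le D$ gives length at most $32|p|D^{1-1/k}$. Now apply Thm. 1.

**(b)** Index the variables by $\{0,\dots,g-1\}^k$. Let the path $T_j$ list them lexicographically, with coordinate $j$ most significant. For two distinct variables, choose the coordinate $j$ in which they differ most. Their distance on $T_j$ is at least

$$g^{k-1}-(g^{k-2}+\dots+1)\ge g^{k-1}/2.$$

Hence, for every order, the steps have total length at least $(D-1)D^{1-1/k}/(2k)$ on some $T_j$.

For sum-product programs, mix dense HCLTs on these paths with $M=D$, so that $|p|=\Theta(kDM^2)$. Set the mixture weights to select $T_j$. On a path rooted at an end, a step crosses every node strictly between its endpoints. No epoch has more than $M$ crossings. So $\ell_M=\Omega(D^{2-1/k}/k)$, and Thm. 2 applies.

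For static decoders, mix sparse HCLTs uniformly with $M=2D+1$, so that $|p|=\Theta(kDM)$. The Jacobian in the parameters of component $j$ is $1/k$ times the one in Appx. A.5. That proof therefore applies unchanged. ∎

### A.7 Proofs of Theorem 6 and Proposition 7

**Theorem 6.** Let $D$ be even and $M=D^6$. Take two latent variables with $M$ states each and an arbitrary joint probability matrix $A$. Each emits $D/2$ conditionally independent bits. This is a structured PC of size $\Theta(M^2)$. Let the order alternate between the two halves.

We have $F_t=r_tAs_t$, where all the likelihood vectors $r_t,s_t$ together cost $O(DM)$. An encoder obtains every $r_tA$ from one product of a $D\times M$ matrix with an $M\times M$ matrix. For $D\le M^{0.17}$, this takes $M^{2+o(1)}$ operations (Coppersmith, 1982).

For the decoder, use windows of $2\lceil\log M\rceil$ rounds. In a given window, let the states on each side emit distinct strings deterministically, and make all other emissions uniform. Then $\Phi_I$ lists the entries of $A$ up to a common factor, so its rank is at least $M^2-1$. Lemma 8 gives $\Omega(M^2)$ instructions in each of $\Omega(D/\log D)$ windows. ∎

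**Proposition 7.** Take a set $\mathcal V$ of $N=Q^2$ vectors and query vectors $b_1,\dots,b_Q$, all in $\{0,1\}^d$. Use $d$ blocks of $Q$ bits. Let $e_{j,r}$ be the point mass on $0^r1^{Q-r}$ in block $j$. With $\delta=2^{-d-3-\lceil\log N\rceil}$, define

$$h_{j,0}=\sum_r\delta^re_{j,r},\qquad h_{j,1}=\sum_r\delta^r(1-b_r[j])\,e_{j,r},\qquad p=\sum_{a\in\mathcal V}\prod_{j=1}^dh_{j,a[j]}.$$

This circuit is structured, with $D=Qd$ and $|p|=O(Nd)$.

Observe zeros, visiting the blocks cyclically. After $r$ cycles, $e_{j,r'}$ has value 1 if $r'\ge r$ and 0 otherwise. If some $a\in\mathcal V$ is orthogonal to $b_r$, then $F_{rd}\ge\delta^{rd}$. If none is, every product has a factor at most $2\delta^{r+1}$, and all its factors are at most $2\delta^r$. In that case

$$F_{rd}\le N2^d\delta^{rd+1}\le\delta^{rd}/8.$$

So factor-2 approximations answer all $Q$ queries. Running the assumed algorithm on $Q$ such batches solves Orthogonal Vectors in time $N^{2-\varepsilon/2}{\rm poly}(d)$. ∎
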